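# Saddle point avoidance in the linearized quadratic penalty method: a sharp threshold for the growth of the penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of the linearized quadratic penalty (LQP) method on smooth nonconvex problems with nonlinear equality constraints, when the penalty parameters $\rho_l$ tend to infinity. First-order methods are expected to avoid strict saddle points from almost every starting point. We show that here this depends on how fast $\rho_l$ grows. Let $\beta$ be the regularization parameter and $\tau=\limsup\rho_l^{1/l}$. For all but countably many $\beta$, almost every starting point and every rule for stopping the inner iterations, the reduced Hessian at a regular limit has no eigenvalue below $-\beta/\tau$. Superexponential growth therefore gives second-order solutions without Hessians or noise. For every geometric schedule the bound $\beta/\tau$ is sharp, already for the usual gradient test with tolerance proportional to $1/\rho_l$. With this test the method can even converge to a strict local maximizer, from an open set of starting points and for an open set of problems in two variables.

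## 1 Introduction

Penalty methods replace a constrained problem by a sequence of unconstrained ones, each solved approximately from the output of the previous one. In large nonconvex applications the inner solver uses only first derivatives, and the standard theory guarantees only stationarity. In this paper we determine when such a method also avoids saddle points.

*Related work:* The quadratic penalty method goes back to Courant [2]; see [15, Ch. 17] for the classical theory and [9] for recent complexity bounds. El Bourkhissi and Necoara [7] introduced the LQP method, in which each inner iteration is one regularized Gauss–Newton step. They proved that it reaches an $\epsilon$ first-order solution in $\mathcal O(\epsilon^{-2.5})$ iterations with $\rho$ of order $1/\epsilon$. They also proposed an outer loop that multiplies $\rho$ by a fixed factor once the gradient of the penalty function is small. In several of their experiments LQP stops at worse objective values than IPOPT, which raises the question of what kind of stationary points it finds. The constrained methods with second-order guarantees in [5, 8, 20] all use Hessian information.

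Many first-order methods avoid strict saddles from almost every starting point, by the center-stable manifold theorem [11, 17]. This has been extended to primal-dual methods for linear constraints [10], to prox-linear methods on a fixed composite function [3], to prescribed sequences of step sizes [13, 18], and to a line search whose step size is eventually constant [12]. It can fail for projected gradient descent at the boundary of an inequality constraint [16].

These results do not cover a penalty method with $\rho_l\to\infty$. The saddle is in general not a fixed point of any of the iteration maps. More seriously, the stopping test selects the sequence of maps, as a function of the starting point, from uncountably many possibilities. Showing that each sequence has a null set of bad starting points is then not enough.

We treat the stopping test as a feedback controller. The volume count in our positive result is adapted from the data-rate theorems of control theory [14, 19]. Our counterexamples are related to stabilization by quantized feedback [1, 4].

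*Contributions:* We use a constant regularization parameter $\beta$, as in the experiments of [7], and discuss backtracking in Section 4.3.

(i) We prove a saddle avoidance theorem that holds for all stopping rules at once (Theorem 2). A saddle whose reduced Hessian has negative eigenvalues $-\gamma_1,\dots,-\gamma_q$ is avoided almost surely if $\tau^q\big(\prod_i(1+\gamma_i/\beta)-1\big)>1$. For $\rho_l=l!$ this covers all strict saddles.

(ii) We show that the resulting curvature threshold $\beta/\tau$ is exact for every geometric schedule, with the gradient test of [7] and tolerances proportional to $1/\rho_l$ (Theorem 3). Convergence to a strict local maximizer can moreover persist under all small perturbations of the data (Theorem 4).

(iii) We show that tolerances $o(1/\rho_l)$ have the opposite effect. Under a scalar nonvanishing condition, a nondegenerate saddle is then avoided from *every* starting point (Theorem 5).

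Section 2 fixes the problem and notation, and Section 3 describes the method. Section 4 contains the main results. All lemmas are proved in the Appendix.

## 2 Problem formulation and preliminaries

We consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad F(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $F:\mathbb R^n\to\mathbb R^m$ and $m<n$. We write $J_F$ for the Jacobian of $F$ and $\|\cdot\|$ for the Euclidean norm. The linear independence constraint qualification (LICQ) holds at $x$ if $J_F(x)$ has rank $m$. "Null" and "almost every" refer to Lebesgue measure.

**Assumption 1.** The functions $f$ and $F$ are twice continuously differentiable.

**Assumption 2.** For some $\alpha\in\mathbb R$ and $r>0$, the set $\mathcal S=\{x: f(x)\le\alpha+1,\ \|F(x)\|\le r\}$ is compact, LICQ holds on $\mathcal S$, and some feasible point has $f(x)<\alpha$.

Assumption 1 is in force throughout. Assumption 2 is used only in Lemma 3 and Corollary 1.

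**Definition 1.** A point $\bar x$ is a *regular KKT point* if LICQ holds there, $F(\bar x)=0$, and $\nabla f(\bar x)+J_F(\bar x)^T\bar\lambda=0$ for some $\bar\lambda$. At such a point we write
$$J=J_F(\bar x),\quad J^\dagger=J^T(JJ^T)^{-1},\quad \Pi=I-J^\dagger J,\quad H=\nabla^2\big(f+\bar\lambda^TF\big)(\bar x).$$
The *reduced Hessian* is the symmetric operator $\Pi H$ on $\ker J$. The point is

- *nondegenerate* if the reduced Hessian is invertible;
- a *second-order solution* if the reduced Hessian is positive semidefinite;
- a *strict saddle of index $q\ge1$* if the reduced Hessian has $q$ negative eigenvalues.

Strict saddles need not be isolated, and they include nondegenerate local maximizers.

## 3 A linearized quadratic penalty method with increasing penalty

Let $\mathcal P_\rho=f+\frac\rho2\|F\|^2$ and fix $\beta>0$. The LQP step of [7] is $T_\rho(x)=x+d$, where $d$ minimizes
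$$\langle\nabla f(x),d\rangle+\tfrac\rho2\|F(x)+J_F(x)d\|^2+\tfrac\beta2\|d\|^2 .$$
Explicitly,
$$T_\rho(x)=x-\big(\beta I+\rho J_F(x)^TJ_F(x)\big)^{-1}\nabla\mathcal P_\rho(x). \tag{2}$$
With $\lambda=\rho(F(x)+J_F(x)d)$, this is equivalent to
$$\beta d+J_F(x)^T\lambda=-\nabla f(x),\qquad J_F(x)d-\lambda/\rho=-F(x). \tag{3}$$
Under LICQ, system (3) is also nonsingular for $1/\rho=0$. This defines a map $T_\infty$, whose fixed points are the regular KKT points.

> **Algorithm 1** (LQP with increasing penalty)
>
> 1. Choose $x_0$, $\beta>0$ and a nondecreasing positive sequence $\rho_l\to\infty$. Set $k=0$.
> 2. For $l=1,2,\dots$: repeat $x_{k+1}=T_{\rho_l}(x_k)$, $k\leftarrow k+1$, until a stopping test holds. Then set $x^l=x_k$.

The *standard test*, with tolerances $\epsilon_l>0$, is
$$\|\nabla\mathcal P_{\rho_l}(x_k)\|\le\epsilon_l. \tag{4}$$
With this test and geometric $\rho_l$, the method is Algorithm 3 of [7], except that we allow the tolerance to vary and do not terminate the outer loop. The relation $\rho\sim1/\epsilon$ in [7] corresponds to $\epsilon_l=\kappa/\rho_l$. The backtracking procedure of [7] accepts a step if
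$$\mathcal P_\rho(x+d)\le\mathcal P_\rho(x)-\tfrac\beta2\|d\|^2. \tag{5}$$

A *run* from $x_0$ is a sequence obtained by applying $T_{\rho_1}$ exactly $n_1$ times, then $T_{\rho_2}$ exactly $n_2$ times, and so on, for some integers $n_l\ge1$. A statement about all runs covers every stopping rule with finite inner loops, including random and history-dependent rules.

The first lemma is a variant of the generic step size argument in [12].

**Lemma 1** [Preimages of null sets]. *Fix $\rho>0$. For all but countably many $\beta>0$, the preimage of every null set under $T_\rho$ is null.*

**Lemma 2** [Local structure]. *Let $\bar x$ be a regular KKT point. On some ball around $\bar x$, and for all large $\rho$, the following hold.*

*(i) $\|T_\rho-T_\infty\|\le C/\rho$, and $DT_\rho\to DT_\infty$ uniformly. Moreover,*
$$M:=DT_\infty(\bar x)=\Pi(I-H/\beta).$$
*The eigenvalues of $M$ are $0$ ($m$ times) and the numbers $1-\nu/\beta$, where $\nu$ ranges over the eigenvalues of the reduced Hessian.*

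*(ii) If all these $\nu$ are less than $\beta$, there is $c>0$ such that (5) holds whenever $\rho\|d\|^2\le c$.*

*(iii) If $\bar x$ is nondegenerate, then $T_\rho$ has a fixed point*
$$x_\rho=\bar x+\bar X/\rho+o(1/\rho),\qquad \bar X=(I-M)^{-1}J^\dagger\bar\lambda,$$
*and $\|x-x_\rho\|\le C\|\nabla\mathcal P_\rho(x)\|$.*

The next lemma shows that a constant $\beta$ suffices for convergence, however fast the penalty grows.

**Lemma 3** [First-order convergence]. *Under Assumption 2 there are constants $\bar\beta,c_1,c_2>0$ with the following property. Let $\beta\ge\bar\beta$, $\rho_1\ge c_1\beta$ and*
$$x_0\in\mathcal X_0:=\{x: f(x)<\alpha,\ \|F(x)\|<c_2/\beta\}.$$
*Then every run stays in $\mathcal S$, satisfies $\sum_k\|x_{k+1}-x_k\|^2<\infty$, and has only KKT points as limit points. Under the test (4), every inner loop is finite.*

## 4 Convergence analysis

### 4.1 Almost sure avoidance of saddle points

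We first prove a result on general sequences of maps. It compares the number of ways to choose the inner iteration counts with the influence that later choices can still have on the orbit.

**Theorem 1** [Arbitrary switching times]. *Let $S_1,S_2,\dots$ and $S_\infty$ be $C^1$ maps from a neighborhood of $\bar x$ to $\mathbb R^n$. Assume that $DS_l\to DS_\infty$ uniformly and that $\sup\|S_l-S_\infty\|\le\delta_l$, where $\delta_l\downarrow0$. Suppose that $M=DS_\infty(\bar x)$ has exactly $q\ge1$ eigenvalues of modulus greater than one, that their product has modulus $\Theta$, and that*
$$\Big(\liminf_{l\to\infty}\delta_l^{1/l}\Big)^q<\Theta-1. \tag{6}$$
*Then there are a neighborhood $B$ of $\bar x$ and an index $l_0$ such that, for each $j\ge l_0$, the following set is null: the set of $x$ for which there exist $n_j,n_{j+1},\ldots\ge1$ such that the orbit of $x$ under $S_j$ ($n_j$ times), $S_{j+1}$ ($n_{j+1}$ times), and so on, stays in $B$.*

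*Proof.* Fix $\Theta'\in(1,\Theta)$ for which (6) still holds.

*Step 1: cones.* Write $\mathbb R^n=E_u\oplus E_c$, where $E_u$ and $E_c$ are the invariant subspaces of $M$ for the eigenvalues of modulus $>1$ and $\le1$. Let $\pi_u$ be the projection onto $E_u$ along $E_c$. There are numbers $a>b>1$ and norms on the two subspaces with
$$|M\zeta_u|\ge a|\zeta_u|,\qquad |M\zeta_c|\le b|\zeta_c|.$$
Put $|\zeta|=\max\{|\zeta_u|,|\zeta_c|\}$. After multiplying $\delta_l$ by a constant, we may use this norm in the hypothesis.

For $\eta\in(0,1]$ let $\mathcal C_\eta=\{\zeta:|\zeta_c|\le\eta|\zeta_u|\}$. Choose $\eta$, and then $0<e\le\eta(a-b)/4$, so small that
$$\big|\det\big(\pi_uN(I+L)\big)\big|\ge\Theta' \tag{7}$$
for all matrices $N$ with $|N-M|\le e$ and all linear maps $L:E_u\to E_c$ with $|L|\le\eta$. Since $b\eta+2e\le\eta(a-2e)$ and $a-2e\ge b$, we have
$$\zeta\in\mathcal C_\eta,\quad |\zeta'-M\zeta|\le2e|\zeta|\quad\Longrightarrow\quad \zeta'\in\mathcal C_\eta,\quad |\zeta'|\ge b|\zeta|. \tag{8}$$
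Choose a closed ball $B$ around $\bar x$ and an index $l_0$ such that $|DS_l-M|\le e$ on $B$ for $l_0\le l\le\infty$. For these $l$ and for $x,x'\in B$,
$$|S_l(x)-S_l(x')-M(x-x')|\le e|x-x'|.$$

*Step 2: the influence of later choices.* Let $K_l$ be the set of initial points of infinite sequences $(y_i)$ in $B$ with $|y_{i+1}-S_\infty(y_i)|\le\delta_{l+1}$. It is compact, by a diagonal argument.

Suppose that $y,y'\in K_l$ and $y-y'\in\mathcal C_\eta$. Then $|y-y'|\le2\delta_{l+1}/e$. Otherwise (8) would apply inductively to the differences of the two sequences, and these differences would be unbounded.

*Step 3: counting.* For $l\ge j$ and a word $w=(n_j,\dots,n_l)$, put
$$S_w=S_l^{n_l}\circ\dots\circ S_j^{n_j},\qquad |w|=n_j+\dots+n_l.$$
Let $W_w$ be the compact set of points whose orbit along $w$ stays in $B$ and ends in $K_l$. The set in the theorem is contained in the Borel set
$$W=\bigcap_{l\ge j}\ \bigcup_{w=(n_j,\dots,n_l)}W_w.$$

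Fix a translate $\Sigma$ of $E_u$, and consider the map $\pi_u\circ S_w$ on $\Sigma\cap W_w$. It has three properties.

- It is injective, since by (8) differences of points stay in $\mathcal C_\eta$ and grow.
- Its image has diameter at most $2\delta_{l+1}/e$, by Step 2.
- Its Jacobian determinant has modulus at least $(\Theta')^{|w|}$. Indeed, by (8) the successive derivatives carry $E_u$ to graphs of maps $L$ with $|L|\le\eta$, so (7) applies at each step.

The change of variables formula gives $\operatorname{vol}_q(\Sigma\cap W_w)\le C\delta_{l+1}^q(\Theta')^{-|w|}$. Summing over all words,
$$\operatorname{vol}_q(\Sigma\cap W)\le C\delta_{l+1}^q\Big(\sum_{i\ge1}(\Theta')^{-i}\Big)^{l-j+1}=\frac{C\delta_{l+1}^q}{(\Theta'-1)^{l-j+1}}. \tag{9}$$
By (6), the right side tends to zero along a subsequence. Fubini's theorem shows that $W$ is null. ∎

**Theorem 2** [Saddle point avoidance]. *Let $\tau=\limsup_l\rho_l^{1/l}\in[1,\infty]$. For all but countably many $\beta>0$ there is a null set $\mathcal N$ with the following property. No run from $x_0\notin\mathcal N$ converges to a strict saddle whose negative eigenvalues $-\gamma_1,\dots,-\gamma_q$ satisfy*
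$$\tau^q\Big(\prod_{i=1}^q\Big(1+\frac{\gamma_i}\beta\Big)-1\Big)>1. \tag{10}$$
*In particular, if a run from $x_0\notin\mathcal N$ converges to a point where LICQ holds, then the limit is a KKT point whose reduced Hessian has no eigenvalue below $-\beta/\tau$. If $\tau=\infty$, the limit is a second-order solution.*

*Proof.* Exclude the countably many $\beta$ that are exceptional in Lemma 1 for some $\rho_l$.

Let $\bar x$ be a strict saddle satisfying (10). By Lemma 2(i), the maps $S_l=T_{\rho_l}$ satisfy the convergence hypotheses of Theorem 1 with $\delta_l=C/\rho_l$, and the numbers $1+\gamma_i/\beta$ are eigenvalues of $M$. Any further eigenvalues of modulus greater than one only increase $q$ and $\Theta$. Hence (10) implies (6), and Theorem 1 gives a neighborhood $B(\bar x)$ and an index $l_0(\bar x)$.

The interiors of countably many of these neighborhoods cover all strict saddles satisfying (10). A run converging to such a saddle stays in one of them from the beginning of some inner loop $j\ge l_0$. Therefore
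$$T_{\rho_{j-1}}^{n_{j-1}}\circ\dots\circ T_{\rho_1}^{n_1}(x_0)$$
lies in the corresponding null set of Theorem 1. There are countably many choices of the neighborhood, of $j$ and of $n_1,\dots,n_{j-1}$. By Lemma 1, the union $\mathcal N$ of the resulting preimages is null.

Finally, passing to the limit in (3) shows that a limit satisfying LICQ is a fixed point of $T_\infty$, hence a KKT point. If some $\gamma_i>\beta/\tau$, then (10) holds. ∎

For the factor $\tau=1/\epsilon$ discussed in [7], the eigenvalue bound is $-\beta\epsilon$.

**Corollary 1** [Convergence to local minimizers]. *In the setting of Lemma 3, suppose that $\mathcal S$ contains finitely many KKT points, that $\tau=\infty$, and that $\beta$ is not exceptional in Theorem 2. Then, for almost every $x_0\in\mathcal X_0$, every run converges to a second-order solution. If the limit is nondegenerate, it is a strict local minimizer of (1).*

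*Proof.* The run is bounded and its steps tend to zero, so its set of limit points is connected. This set is finite, hence a single point. Apply Theorem 2 and the second-order sufficient condition. ∎

**Remark 1.** Condition (6) was used only to make (9) tend to zero. If the $n_l$ are fixed in advance, there is only one word for each $l$, and all strict saddles are avoided almost surely for any $\rho_l\to\infty$. The same holds if we impose $n_l\ge\underline n_l$ for a fixed sequence $\underline n_l\to\infty$, since the factors $\sum_{i\ge\underline n_l}(\Theta')^{-i}$ then tend to zero. The failures below are therefore caused by the stopping test.

### 4.2 Convergence to saddle points under geometric growth

In this section we use the standard test (4) with
$$\rho_l=\rho_1\tau^{l-1},\qquad \epsilon_l=\kappa/\rho_l,\qquad 1<\tau<\infty.$$

The mechanism is as follows. The iterate lies between a saddle of (1) and a nearby saddle of $\mathcal P_\rho$. Inner steps push it away from the second point, and hence towards the first. Each increase of $\rho$ moves the second point towards the first. The iterate escapes on one side if $\rho$ is increased too early, and on the other side if it is increased too late. We construct problems on which (4) always chooses an intermediate moment.

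**Lemma 4** [Rescaled step]. *Let $\bar x$ be a regular KKT point, and let $\omega$ be the oscillation of the second derivatives of $f$ and $F$ on the unit ball around $\bar x$. Let $x=\bar x+X/\rho$ with $\|X\|\le R$, and put $D=\rho(T_\rho(x)-x)$. For large $\rho$,*
$$D=-\Pi HX/\beta+J^\dagger(\bar\lambda-JX)+\mathcal O(\omega+1/\rho), \tag{11}$$
$$\rho\nabla\mathcal P_\rho(T_\rho(x))=(H-\beta I)D+\tfrac12J^TF''(\bar x)[D,D]+\mathcal O(\omega+1/\rho). \tag{12}$$
*The constants, and the required size of $\rho$, depend only on $R$, $\beta$, and bounds for $\|J^\dagger\|$ and for the first two derivatives of the data on that ball.*

**Lemma 5** [Invariant interval]. *Let $a,A>1$ and $1-1/a<\delta<1/A$. Let $\mathcal I=[\xi_-,\xi_+]$, where $0<\xi_-<1-A\delta$ and $a(1-\delta)<\xi_+<1$. There is $e>0$ such that, for all $\xi\in\mathcal I$:*

*(a) if $\xi\le1-\delta+e$ and $|\xi'-a\xi|\le e$, then $\xi+e\le\xi'\le\xi_+$;*

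*(b) if $\xi\ge1-\delta-e$ and $|\xi'-1+A(1-\xi)|\le e$, then $\xi'\in\mathcal I$.*

It is enough to construct examples for $\beta=1$ and one pair $(\kappa',\rho_1')$. Given $\beta,\kappa,\rho_1$, replace $f$ and $F$ by
$$\beta s^2f(x/s)\quad\text{and}\quad s\sqrt{\beta\rho_1'/\rho_1}\,F(x/s),\qquad s=\frac{\kappa\rho_1'}{\beta\kappa'\rho_1}.$$
This multiplies the iterates by $s$ and the reduced Hessians by $\beta$. It preserves (4) and (5).

**Theorem 3** [The threshold is sharp]. *Let $\beta,\kappa,\rho_1>0$, $\tau>1$ and $0<\gamma_0<\beta/\tau$. There are a problem with $n=4$, $m=2$, quadratic data and LICQ everywhere, and a nonempty open set of starting points, from which Algorithm 1 converges to a strict saddle of index one with an eigenvalue at most $-\gamma_0$. Every step satisfies (5). The conclusion persists under small changes of $\beta$.*

*Proof.* Let $\beta=1$. Fix $\gamma\in(\gamma_0,1/\tau)$ and $p\in(0,1]$, and put
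$$a=1+\gamma,\qquad A=\tau a,\qquad \chi=\frac{\tau-1}{A-1}.$$
The inequality $\gamma\tau<1$ is equivalent to $1-1/a<1/A$. We can therefore fix $\delta$, $\mathcal I$ and $e$ as in Lemma 5. For $x=(u,v,z,y)$ and a constant $G\ge1$, define
$$f=-z-\tfrac\gamma2u^2+pz(u+v),\qquad F=\big(z,\ Gy+Q(u,v,z)\big),$$
$$Q(u,v,z)=p\,(pz-v)\big(pz-au-\chi(pz-v)\big).$$
We will choose $G$ large first, and then $\rho_1$. Constants in $\mathcal O(1/\rho_1)$ may depend on $G$.

LICQ holds everywhere. The points $\bar x(v)=(0,v,0,-Q(0,v,0)/G)$ are KKT points, with $\bar\lambda=(1-pv,0)$ and $H=\nabla^2f$. Their reduced Hessians have eigenvalues $0$ and $-\gamma+\mathcal O(|v|)$.

*One step.* At penalty $\rho\ge\rho_1$, write
$$x=\bar x(v)+(U,0,Z,Y)/\rho,\qquad \xi=(1-\gamma U/p)/\chi.$$
Suppose that $\|(U,Z,Y)\|\le R:=\tau(p/\gamma+3)$ and $|v|\le C_1/\rho_1$, where
$$C_1=1+(2+1/e)(pR+1)\frac{\tau}{\tau-1}.$$
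Lemma 4 at $\bar x(v)$, with $\omega=0$, gives
$$D=(\gamma U-pZ,\ -pZ,\ 1-Z,\ -Y)+\mathcal O(1/\rho_1). \tag{13}$$
The step changes the last coordinate of $\bar x(v)$ by $\mathcal O(1/(\rho\rho_1))$. Hence the new point has coordinates
$$(U^+,Z^+,Y^+)=(aU-pZ,\,1,\,0)+\mathcal O(1/\rho_1). \tag{14}$$
Up to errors $\mathcal O(1/\rho_1)$, (13) and (14) give
$$pD_z-D_v=p,\qquad pD_z-aD_u=p\chi\xi^+,\qquad Q(D_u,D_v,D_z)=p^3\chi(\xi^+-1).$$
By (12), for large $\rho_1$,
$$\Big|\,\rho\|\nabla\mathcal P_\rho(x^+)\|-Gp^3\chi|1-\xi^+|\,\Big|\le C_0,$$
where $C_0$ does not depend on $G$. Choose $G\ge C_0/(p^3\chi e)$ and $\kappa=Gp^3\chi\delta$. If $\xi^+\in\mathcal I$, then a failed test implies $\xi^+\le1-\delta+e$, and a passed test implies $\xi^+\ge1-\delta-e$.

*Induction.* Suppose that a step has produced a point with $\xi\in\mathcal I$. By (14), $Z=1+\mathcal O(1/\rho_1)$ and $Y=\mathcal O(1/\rho_1)$. Also $0<U<p/\gamma$, so $\|(U,Z,Y)\|\le R/\tau$.

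If the test fails, the next step gives
$$\xi'=a\xi+\mathcal O(1/\rho_1).$$
If the test passes, then $\rho$ and $(U,Z,Y)$ are multiplied by $\tau$. The next step gives $\chi\xi'=A\chi\xi-(\tau-1)+\mathcal O(1/\rho_1)$, that is,
$$\xi'=1-A(1-\xi)+\mathcal O(1/\rho_1).$$
For large $\rho_1$, Lemma 5 gives $\xi'\in\mathcal I$ in both cases. Each failed test increases $\xi$ by at least $e$, so an inner loop has at most $2+1/e$ steps. Each step of loop $l$ changes $v$ by at most $(pR+1)/\rho_l$. Thus $|v|\le C_1/\rho_1$ is maintained if initially $|v|<1/\rho_1$.

To start the induction, take $|v|$, $|Z-1|$ and $|Y|$ less than $1/\rho_1$, with $a\xi$ in the open middle third of $\mathcal I$. These starting points form a nonempty open set. For each of them, $v$ converges and $x-\bar x(v)=\mathcal O(1/\rho_l)$. The limit is a saddle $\bar x(v_\infty)$, whose negative eigenvalue is at most $-\gamma_0$ for large $\rho_1$.

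All iterates are within $\mathcal O(1/\rho_1)$ of the origin, and $\rho\|d\|^2=\mathcal O(1/\rho_1)$. So (5) follows from Lemma 2(ii). Changing $\beta$ slightly adds only errors $\mathcal O(|\beta-1|)$ to the estimates above. ∎

**Remark 2.** In this example $\|\nabla^2f\|\le\gamma+2p$, which is less than $\beta=1$ for small $p$. The multipliers are close to $(1,0)$ and $F''=\mathcal O(p)$. The failure is thus not due to a regularization parameter that is small relative to the curvature of the data.

The saddles in Theorem 3 form a curve. At a small cost in the threshold, the limit can be made nondegenerate and the example stable under perturbation.

**Theorem 4** [Robust convergence to a maximizer]. *Let $\beta,\kappa,\rho_1>0$, $\tau>1$ and $0<\gamma\le\beta/(\tau+2)$. There is a problem with $n=2$, $m=1$ and quadratic data that has a strict local maximizer with reduced Hessian $-\gamma$, to which Algorithm 1 converges from a nonempty open set of starting points. Every problem sufficiently $C^2$-close to it on a fixed ball also has a nondegenerate local maximizer that attracts a nonempty open set.*

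*Proof.* Let $\beta=1$, and put
$$a=1+\gamma,\qquad A=\tau a^2,\qquad \chi=\frac{\tau-1}{A-1}.$$
Since $\gamma(\tau a+1/a)<\gamma(\tau+2)\le1$, we can choose $\delta$ with $1-1/a<\delta<1/(A+1)$. Fix $\mathcal I$ and $e$ as in Lemma 5, with $\xi_->\delta$. For $x=(u,z)$ define
$$f=-z-\Big(\frac\gamma2+\frac1\chi\Big)u^2+puz+\frac c2z^2,\qquad F=z+\frac{u^2}\chi.$$
The origin is a regular KKT point, with
$$\bar\lambda=1,\qquad H=\begin{pmatrix}-\gamma&p\\p&c\end{pmatrix},$$
and its reduced Hessian is $-\gamma$.

Consider data within $C^2$-distance $\omega_0$ of these on the ball of radius $2$. For small $\omega_0$, the inverse function theorem applied to the KKT system gives a nondegenerate local maximizer $\bar x=\mathcal O(\omega_0)$, with multiplier $1+\mathcal O(\omega_0)$. We will choose $p$ large, then $c$ large, and finally $E:=\omega_0+1/\rho_1$ small.

Write $x=\bar x+(U,Z)/\rho$ and $\xi=(1-\gamma U/p)/\chi$. For bounded $(U,Z)$, Lemma 4 gives, up to errors $\mathcal O(E)$,
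$$D=(\gamma U-pZ,\ 1-Z),$$
$$\rho\nabla\mathcal P_\rho(x^+)=\big(-aD_u+pD_z,\ \ pD_u+(c-1)D_z+D_u^2/\chi\big). \tag{15}$$

Consider a step from a point with $\xi\in\mathcal I$ and $Z=1+\mathcal O(E)$. Then $D=(-p\chi\xi,0)+\mathcal O(E)$. The new point has $\xi^+=a\xi+\mathcal O(E)$, and
$$\frac{\rho\|\nabla\mathcal P_\rho(x^+)\|}{p^2\chi}=\xi(1-\xi)+\mathcal O(1/p)+\mathcal O(E).$$
Set $\kappa=p^2\chi\delta(1-\delta)$. We have
$$\xi(1-\xi)-\delta(1-\delta)=(\xi-\delta)(1-\delta-\xi),\qquad \xi-\delta\ge\xi_--\delta>0.$$
For large $p$ and small $E$, a failed test therefore implies $\xi\le1-\delta+e$, and a passed test implies $\xi\ge1-\delta-e$.

If the test fails, Lemma 5(a) applies to $\xi^+$. If it passes, the first step of the next loop has $D_z=1-\tau+\mathcal O(E)$. For large $c$, the second component of (15) then exceeds $\kappa$ in modulus, so this step does not end the loop. It produces a point with
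$$Z=1+\mathcal O(E),\qquad \xi'=1-A(1-\xi)+\mathcal O(E),$$
and Lemma 5(b) applies.

Start with $\xi$ in the interior of $\mathcal I$ and $|Z-1|<1/\rho_1$. By induction, $(U,Z)$ stays bounded and every inner loop is finite. Hence the iterates converge to $\bar x$. ∎

### 4.3 Selection of the tolerances and of the regularization parameter

With geometric growth, convergence to the maximizer of Theorem 4 can be prevented by solving the subproblems slightly more accurately. No random initialization is needed for this.

**Theorem 5** [Avoidance from every starting point]. *Use the test (4) with $\rho_l\epsilon_l\to0$ and $\inf_l\rho_{l+1}/\rho_l>1$. Let $\bar x$ be a nondegenerate strict saddle. Suppose that $u^THJ^\dagger\bar\lambda\ne0$ for some eigenvector $u$ of the reduced Hessian with eigenvalue $-\gamma<0$. Then Algorithm 1 does not converge to $\bar x$, for any $\beta>0$ and any $x_0$.*

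*Proof.* The row vector $\ell^T=u^T(I-H/\beta)$ satisfies $\ell^TM=(1+\gamma/\beta)\ell^T$. Since $u^TJ^\dagger=0$, the vector $\bar X$ of Lemma 2(iii) satisfies
$$\ell^T\bar X=u^THJ^\dagger\bar\lambda/\gamma\ne0.$$
Thus $\bar X_u\ne0$ in the splitting used for Theorem 1. Rescale the norm on $E_c$ so that $|\bar X_c|<|\bar X_u|$. Take $\eta=1$ and $e=(a-b)/4$ in (8), with a corresponding ball $B$.

Suppose that the iterates converge to $\bar x$. Lemma 2(iii) and (4) give $x^l-x_{\rho_l}=o(1/\rho_l)$. Therefore
$$x^l-x_{\rho_{l+1}}=\Big(\frac1{\rho_l}-\frac1{\rho_{l+1}}\Big)\bar X+o(1/\rho_l).$$
For large $l$, this vector lies in $\mathcal C_1$ and has norm at least $c/\rho_l$, for some $c>0$. The point $x_{\rho_{l+1}}$ is fixed by $T_{\rho_{l+1}}$, so by (8) the distance to it grows at each step of loop $l+1$. This contradicts $x^{l+1}-x_{\rho_{l+1}}=o(1/\rho_{l+1})$. ∎

In the unperturbed example of Theorem 4, $u^THJ^\dagger\bar\lambda=p\neq 0$ for $u=(1,0)$. The condition $\rho_l\epsilon_l\to0$ can therefore not be weakened to boundedness.

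Finally, consider the backtracking procedure of [7], with lower bound $\beta$ and factor $\mu>1$. Each step first tries the larger of $\beta$ and the previous parameter divided by $\mu$. It then multiplies the parameter by $\mu$ until (5) holds for that parameter. We begin each inner loop with the trial value $\beta$.

**Lemma 6** [Backtracking settles]. *Use the test (4) with nonincreasing $\epsilon_l$, and assume that $\rho_{l+1}(\epsilon_l+1/\rho_l)^2\to0$. Suppose that the method with backtracking converges to a nondegenerate regular KKT point whose reduced Hessian has all eigenvalues less than $\beta$. Then all but finitely many steps use the parameter $\beta$.*

**Corollary 2.** *Let $\rho_l=\rho_1\,l!$ and $\epsilon_l=\kappa/\rho_l$. For all but countably many $\beta$ and almost every $x_0$, the method with backtracking does not converge to a nondegenerate strict saddle whose reduced Hessian has all eigenvalues less than $\beta$.*

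*Proof.* For all but countably many $\beta$, Lemma 1 applies to every pair $(\rho_l,\mu^i\beta)$. By Lemma 6, a sequence converging to such a saddle consists of a finite composition of these maps, followed by the tail of a run. There are countably many such compositions, so the proof of Theorem 2 applies, with $\tau=\infty$. ∎

## 5 Conclusions

The stopping test of a penalty method feeds information about the iterate back into the objective, and this can stabilize a saddle point. For LQP with growth rate $\tau$, the threshold on the negative curvature that can be stabilized is $\beta/\tau$. Superexponential growth of the penalty removes the effect for every stopping rule, as does a diverging minimum number of inner steps.

The results are asymptotic and give no bound on the escape time. They leave open the case of equality in (10), the sharpness of (10) for index greater than one, and the regime $\beta\sim\sqrt\rho$ used in the complexity analysis of [7].

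## Appendix

**Proof of Lemma 1.** Fix $x$ and put $B_\beta=\beta I+\rho J_F(x)^TJ_F(x)$. Differentiating (2) shows that $(\det B_\beta)^{2n}\det DT_\rho(x)$ is a polynomial in $\beta$ of degree at most $2n^2$. It is nonzero, because $DT_\rho(x)\to I$ as $\beta\to\infty$.

Hence each $x$ belongs to at most $2n^2$ of the closed sets $Z_\beta=\{\det DT_\rho=0\}$. Inside any ball, the volumes of finitely many such sets add up to at most $2n^2$ times the volume of the ball. So only countably many $Z_\beta$ have positive measure. Outside $Z_\beta$ the map $T_\rho$ is a local $C^1$ diffeomorphism, and the claim follows by a countable covering. ∎

**Proof of Lemma 2.** (i) Put $t=1/\rho$. By LICQ, the solution $(d,\lambda)$ of (3) is a $C^1$ function of $(x,t)$ near $(\bar x,0)$, where it equals $(0,\bar\lambda)$. This gives the two convergence statements. Its derivative $(D,\Lambda)$ at that point in a direction $(X,\dot t)$ satisfies
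$$\beta D+J^T\Lambda=-HX,\qquad JD=\dot t\,\bar\lambda-JX.$$
Therefore
$$X+D=\Pi(I-H/\beta)X+\dot t\,J^\dagger\bar\lambda. \tag{16}$$
So $M$ maps into $\ker J$, where it acts as $I-\Pi H/\beta$. This gives its eigenvalues.

(ii) Let $\mathcal L(x,\lambda)=f(x)+\lambda^TF(x)$ and $r_F=F(x+d)-F(x)-J_F(x)d$. By (3),
$$
\begin{aligned}
\mathcal P_\rho(x+d)-\mathcal P_\rho(x)={}&-\beta\|d\|^2-\tfrac\rho2\|J_F(x)d\|^2+\tfrac\rho2\|r_F\|^2\\
&+\big[\mathcal L(x+d,\lambda)-\mathcal L(x,\lambda)-\nabla_x\mathcal L(x,\lambda)^Td\big].
\end{aligned}
$$
The bracket is $\frac12d^THd+o(\|d\|^2)$ as $(x,t)\to(\bar x,0)$, and $\rho\|r_F\|^2=\mathcal O(\rho\|d\|^4)$. Since $\beta I-H$ is positive definite on $\ker J$, the matrix $\beta I-H+\rho J_F(x)^TJ_F(x)$ is uniformly positive definite for $x$ near $\bar x$ and large $\rho$. This gives (5) when $\rho\|d\|^2$ is small.

(iii) Nondegeneracy means that $I-M$ is invertible. The implicit function theorem and (16) give $x_\rho$ and its expansion. Since $I-DT_\rho$ is uniformly close to $I-M$ on a small ball, (2) gives
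$$\|x-x_\rho\|\le C\|x-T_\rho(x)\|\le(C/\beta)\|\nabla\mathcal P_\rho(x)\|.\qquad∎$$

**Proof of Lemma 3.** Choose $M_f,\sigma>0$ with $\|\nabla f\|\le M_f$ and $\sigma_{\min}(J_F)\ge\sigma$ on $\mathcal S$. Let $L_f$ and $L_F$ be Lipschitz constants of $\nabla f$ and $J_F$ on a ball containing all points within distance one of $\mathcal S$. Put
$$c=2M_f/\sigma,\qquad c_1=4/\sigma^2,\qquad c_2=\sigma M_f,$$
$$\bar\beta=\max\{L_f+2cL_F,\ 2M_f,\ 3M_f^2,\ c_2/r\}.$$

Let $x\in\mathcal S$ with $\|F(x)\|\le c_2/\beta$. Solving (3) gives
$$\lambda=\big(J_FJ_F^T+\tfrac\beta\rho I\big)^{-1}(\beta F-J_F\nabla f),\qquad d=-\tfrac1\beta\big(\nabla f+J_F^T\lambda\big).$$
By the singular value decomposition of $J_F$, we have $\|\lambda\|\le c$ and
$$\|d\|\le M_f/\beta+\|F(x)\|/\sigma\le2M_f/\beta\le1.$$
Consequently,
$$\|F(x+d)\|\le c/\rho+2L_FM_f^2/\beta^2\le c_2/\beta\le r.$$

We now use the prox-linear descent argument for a smoothed exact penalty, as in [6]. Let
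$$h_\rho(z)=\max_{\|y\|\le c}\Big\{y^Tz+\frac{c^2-\|y\|^2}{2\rho}\Big\},\qquad \Psi_\rho=f+h_\rho\circ F.$$
The function $h_\rho$ is convex, nonnegative, $c$-Lipschitz and nonincreasing in $\rho$. Its gradient at $F(x)+J_F(x)d=\lambda/\rho$ is $\lambda$. Hence
$$
\begin{aligned}
\Psi_\rho(x+d)&\le\Psi_\rho(x)+(\nabla f+J_F^T\lambda)^Td+\tfrac12(L_f+cL_F)\|d\|^2\\
&\le\Psi_\rho(x)-\tfrac\beta2\|d\|^2.
\end{aligned}
$$
Also $\Psi_{\rho_1}(x_0)\le\alpha+5M_f^2/(2\beta)\le\alpha+1$. By induction, the iterates stay in $\mathcal S$ and the squared step lengths are summable.

Since the multipliers are bounded, (3) shows that the limit points of a run are KKT points. In an infinite inner loop, (2) would give $\nabla\mathcal P_\rho(x_k)\to0$, so (4) would eventually hold. ∎

**Proof of Lemma 4.** With $\Lambda=\rho(\lambda-\bar\lambda)$, system (3) becomes
$$\beta D+J_F(x)^T\Lambda=-HX+\mathcal O(\omega),$$
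$$J_F(x)D-\Lambda/\rho=\bar\lambda-JX+\mathcal O(1/\rho).$$
Its matrix has a uniformly bounded inverse, so $D$ and $\Lambda$ are bounded. Replacing $J_F(x)$ by $J+\mathcal O(1/\rho)$, and applying $\Pi$ to the first equation and $J^\dagger$ to the second, gives (11).

With $\mathcal L$ and $r_F$ as above,
$$\nabla\mathcal P_\rho(x+d)=\nabla_x\mathcal L(x+d,\lambda)+\rho J_F(x+d)^Tr_F.$$
Since $\nabla_x\mathcal L(x,\lambda)=-\beta d$, Taylor's formula gives
$$\rho\nabla_x\mathcal L(x+d,\lambda)=(H-\beta I)D+\mathcal O(\omega+1/\rho),$$
$$\rho^2r_F=\tfrac12F''(\bar x)[D,D]+\mathcal O(\omega).$$
This proves (12). ∎

**Proof of Lemma 5.** In case (a),
$$\xi+(a-1)\xi_--e\le\xi'\le a(1-\delta+e)+e.$$
In case (b),
$$1-A(\delta+e)-e\le\xi'\le\xi_+-(A-1)(1-\xi_+)+e.$$
The conclusions follow for small $e$, because the inequalities defining $\xi_\pm$ are strict. ∎

**Proof of Lemma 6.** Consider loop $l+1$ for large $l$. Put $\rho=\rho_{l+1}$ and $\theta=\epsilon_l+1/\rho_l$, so that $\rho\theta^2\to0$. By Lemma 2(iii), both $x^l$ and $x^{l+1}$ are within $\mathcal O(\theta)$ of $x_\rho$. The first trial step therefore has length $\mathcal O(\theta)$, and it is accepted by Lemma 2(ii). Call its endpoint $x'$.

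The multiplier of this step is within $\mathcal O(\theta)$ of $\lambda_\rho=\rho F(x_\rho)$. Hence
$$F(x')-F(x_\rho)=\mathcal O(\theta/\rho+\theta^2)=\mathcal O(\theta^2).$$
For every $x$,
$$\mathcal P_\rho(x)-\mathcal P_\rho(x_\rho)=\mathcal L(x,\lambda_\rho)-\mathcal L(x_\rho,\lambda_\rho)+\tfrac\rho2\|F(x)-F(x_\rho)\|^2,$$
and $\nabla_x\mathcal L(x_\rho,\lambda_\rho)=0$. It follows that $\mathcal P_\rho(x')-\mathcal P_\rho(x^{l+1})\le C\theta^2$. By (5), every later accepted step of the loop has length $\mathcal O(\theta)$, with a uniform constant.

If such a step, or the first one, uses the parameter $\beta$, then so does the next trial step. This trial step has length $\mathcal O(\theta)$, because the maps $T_\rho$ are uniformly Lipschitz near $\bar x$. It is accepted by Lemma 2(ii), and induction completes the proof. ∎
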